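\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathscr{H}^2_0}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\us}{{\underline{s}}}
\newcommand{\ut}{{\underline{t}}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\cD}{\xrightarrow{\mathscr{D}_0}}

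\title{Prediction-based estimation for diffusions:\\ a short proof without a rate condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\footnotesize
\textsc{Abstract.}
J\o rgensen and S\o rensen studied prediction-based estimators for a stationary diffusion observed at $n$ times with spacing $\Delta_n$, where $\Delta_n\to0$ and $n\Delta_n\to\infty$. They proved existence, uniqueness and consistency, and obtained asymptotic normality when $n\Delta_n^3\to0$. This paper gives a short proof of their theorem. The estimating function is compared with its continuous-time version. Both are exactly unbiased, so only the variance of their difference matters, and one covariance inequality shows that this variance is negligible. No conditional moment expansions or limit theorems for triangular arrays are needed. The proof also shows that the condition $n\Delta_n^3\to0$ can be dropped.

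\medskip\noindent
\textbf{Keywords:} \textit{Asymptotic normality, diffusion process, high-frequency data, potential operator, prediction-based estimating function, $\rho$-mixing.}
\end{quote}

\section{Introduction}\label{sec:intro}

Estimators for a diffusion sampled at high frequency are usually analysed by expanding conditional moments in powers of the sampling step. The remainders are added over the sample, and the step must shrink quickly enough for their sum to be harmless. For an exactly unbiased estimating function the remainders largely cancel, and it is easier to exploit this cancellation than to carry out the expansions.

We consider a stationary solution of
\begin{equation}\label{eq:X}
dX_t=a(X_t;\theta)\,dt+b(X_t;\theta)\,dB_t,\qquad \theta\in\Theta\subseteq\R^d,
\end{equation}
on an open interval $S$, driven by a standard Brownian motion $B$. The process is recorded at the times $t^n_i=i\Delta_n$, $0\le i\le n$, and
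\begin{equation}\label{eq:HF}
\Delta_n\to0,\qquad T:=n\Delta_n\to\infty\qquad\text{as }n\to\infty .
\end{equation}
The parameter is estimated from the errors in predicting $f(X_{t^n_i})$ by an affine function of $f(X_{t^n_{i-1}})$, for a chosen function $f$. This is an instance of the prediction-based estimating functions of \citet{S00}.

The main theorem of \citet[Theorem 4.5]{JS} states that the resulting estimator exists, is consistent and eventually unique on compact sets, and is asymptotically normal if $n\Delta_n^3\to0$. We prove all of these conclusions under \eqref{eq:HF} alone, from two observations.

First, at the true parameter the estimating function is an It\^o process with part of the integrand frozen at the last observation time. Unfreezing it causes an error with mean exactly zero and, by mixing, variance $o(T)$. What remains is a single continuous martingale plus boundary terms. This replaces the conditional moment expansions of the original proof, its convergence criterion for triangular arrays, and its verification of the conditional variance and Lyapunov conditions.

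Second, the estimating function is affine in the prediction coefficients. The estimator is therefore obtained by inverting a deterministic map at an asymptotically normal statistic, and one contraction gives existence, consistency and the limit law together. This replaces the law of large numbers at the other parameter values, and the three general theorems of \citet{JaS} on which the original proof relies.

Rate conditions of the form $n\Delta_n^k\to0$ are familiar from approximate likelihood methods (\citet{FZ}, \citet{Y}, \citet{K97}), where they control a bias. The earlier work closest to our first observation is that of \citet{AC}. For stationary Markov processes with a normal generator, they bound the $L^2$-error of Riemann sums for $\int_0^Tg(X_s)\,ds$ by spectral calculus, and they point out that the usual rate condition is not needed for $\sqrt T$-consistency. Our integrands depend on the state at two times, and we use a cruder bound of the kind that is standard for mixing processes. For $\rho$-mixing in the estimation of sampled diffusions, see \citet{HS} and \citet{AM}. The martingale approximation by a potential goes back to \citet{GL} and \citet{Bh}. Its combination with It\^o's formula for $f(X)$ is taken from \citet{JS}, who also use the affine structure to compute the derivative of the estimating function. The contraction argument is the usual proof of the inverse function theorem.

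Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:limits} contains the variance bound and the central limit theorem that it yields, and Section~\ref{sec:asymptotics} states the results on estimators. The proofs are in Appendix~A, and they use no result from \citet{JS}.

\section{Preliminaries}\label{sec:prelim}

The setting and most of the notation are those of \citet{JS}.

\subsection{Notation}

\begin{enumerate}
\item Under $\PP_\theta$ the process has invariant law $\mu_\theta$, and $\mu_\theta(h)=\int h\,d\mu_\theta$. A subscript $0$ on $\PP$, $\E$, $\Var$, $\Cov$, $\mu$, $\LL$ or $b$ refers to the true value $\theta_0$. For example, $b_0=b(\cdot\,;\theta_0)$.
\item $\C^j_p(S)$ consists of the $\C^j$ functions on $S$ whose derivatives of orders $0,\dots,j$ are bounded in absolute value by polynomials in $|x|$. A prime denotes $\partial_x$, and $\partial_\theta$ denotes the Jacobian in $\theta$.
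\item We write $\norm{\cdot}_k$ for the $L^k$-norm, $|\cdot|$ for the Euclidean norm and $\norm{\cdot}$ for the corresponding operator norm.
\item $\us=\Delta_n\lfloor s/\Delta_n\rfloor$ is the last grid point not exceeding $s$. The dependence of $\us$ and $T$ on $n$ is suppressed, and $n$ is so large that $\Delta_n\le1$.
\end{enumerate}

\subsection{Prediction-based estimating functions}

Fix a function $f$ with $0<\Var_\theta f(X_0)<\infty$ for all $\theta$. Put $z(x)=(1,f(x))^\top$, and let $r_\theta(t)$ be the correlation between $f(X_0)$ and $f(X_t)$ under $\PP_\theta$. The best affine predictor of $f(X_{t^n_i})$ from $f(X_{t^n_{i-1}})$ is
\[
\breve\pi_{i-1}(\theta)=\mu_\theta(f)+r_\theta(\Delta_n)\big[f(X_{t^n_{i-1}})-\mu_\theta(f)\big],
\]
and the \emph{1-lag estimating function} is
\begin{equation}\label{eq:G}
G_n(\theta)=\sum_{i=1}^n z(X_{t^n_{i-1}})\big[f(X_{t^n_i})-\breve\pi_{i-1}(\theta)\big].
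\end{equation}
A prediction error is orthogonal to the predictors, so for every $n$
\begin{equation}\label{eq:unbiased}
\E_0\,G_n(\theta_0)=0 .
\end{equation}
A \emph{$G_n$-estimator} is a sequence $\hat\theta_n$ that solves $G_n(\hat\theta_n)=0$ with $\PP_0$-probability tending to one.

\subsection{Probabilistic notions}

Let $(P^\theta_t)$ be the transition semigroup, write $P_t=P_t^{\theta_0}$, and put $\LL_\theta h=a(\cdot\,;\theta)h'+\frac12b^2(\cdot\,;\theta)h''$. The maximal correlation between $X_0$ and $X_t$ under $\PP_0$ is
\[
\rho(t)=\sup\big\{\norm{P_t\psi}_2:\ \mu_0(\psi)=0,\ \mu_0(\psi^2)\le1\big\},
\]
and $X$ is \emph{$\rho$-mixing} if $\rho(t)\to0$ as $t\to\infty$. Since $\rho\le1$ and $\rho(s+t)\le\rho(s)\rho(t)$, the function $\rho$ is then non-increasing and decays exponentially. Thus $\bar\rho:=\int_0^\infty\rho(t)\,dt<\infty$, and the \emph{potential}
\[
U_0g=\int_0^\infty P_tg\,dt
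\]
converges in $L^2(\mu_0)$ for every centred $g\in L^2(\mu_0)$. We set
\[
\HH=\big\{g\in\C^2_p(S):\ \mu_0(g)=0,\ U_0g\in\C^2_p(S)\big\}.
\]

Beyond basic analysis and It\^o calculus we quote two classical facts, both of which are also used in the original proof.
\begin{enumerate}
\item[(a)] If $M$ is a real continuous local martingale with $M_0=0$, and $\langle M\rangle_t/t$ tends in probability to a constant $\sigma^2\ge0$ as $t\to\infty$, then $M_t/\sqrt t$ tends in law to $\N(0,\sigma^2)$; see \citet[Theorem 6.31]{HL}.
\item[(b)] A stationary scalar diffusion as in Condition~\ref{cond:X} below is reversible, that is, $P^\theta_t$ is self-adjoint on $L^2(\mu_\theta)$; see \citet[Section 2]{GJL}.
\end{enumerate}

\subsection{Assumptions}

The sampling scheme \eqref{eq:HF} and the next condition are in force throughout.

\begin{cond}\label{cond:X}
The true value $\theta_0$ is an interior point of $\Theta$, and for each $\theta\in\Theta$:
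\begin{itemize}
\item equation \eqref{eq:X} has a stationary, $\rho$-mixing weak solution in $S$, with filtration $(\F_t)$;
\item $a(\cdot\,;\theta)$ and $b(\cdot\,;\theta)$ belong to $\C^2_p(S)$ and grow at most linearly, and $b(\cdot\,;\theta)>0$;
\item all moments of $\mu_\theta$ are finite.
\end{itemize}
\end{cond}

The coefficients are locally Lipschitz, so $X$ is Markov with respect to $(\F_t)$. For $h\in\C^0_p(S)$, the process $h(X_s)$ is continuous and stationary and has moments of all orders. Uniform integrability gives $\norm{h(X_s)-h(X_0)}_4\to0$ as $s\to0$, and hence, by stationarity,
\begin{equation}\label{eq:cont}
\sup_{s\ge0}\,\norm{h(X_\us)-h(X_s)}_4\to0\qquad\text{as }n\to\infty .
\end{equation}
No rate of convergence in \eqref{eq:cont} will be needed. The moment assumption also makes every $dB$-integral below a square integrable martingale.

\section{Limit theory for discretized diffusions}\label{sec:limits}

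In this section we work under $\PP_0$. The basic estimate is the following.

\begin{lem}\label{lem:var}
Let $D_s=\varphi(X_\us,X_s)$ for a real Borel function $\varphi$, and suppose that $\norm{D_s}_2\le\varepsilon$ for all $s$. Then, for every $\tau>0$,
\[
\Var_0\Big(\int_0^\tau D_s\,ds\Big)\le2(1+\bar\rho)\,\tau\varepsilon^2 .
\]
\end{lem}

The constant does not depend on $\Delta_n$. In particular, for $h\in L^2(\mu_0)$, we have the laws of large numbers
\begin{equation}\label{eq:LLN}
\frac1\tau\int_0^\tau h(X_s)\,ds\to\mu_0(h),\qquad
\frac1n\sum_{i=1}^nh(X_{t^n_{i-1}})=\frac1T\int_0^Th(X_\us)\,ds\to\mu_0(h)
\end{equation}
in $L^2$, as $\tau\to\infty$ and $n\to\infty$ respectively. Applied with $\varepsilon\to0$, the same lemma removes the discretization from the central limit theorem.

\begin{prop}\label{prop:CLT}
Let $g,h:S\to\R^k$ have coordinates in $\HH$ and $\C^0_p(S)$ respectively, and put $u=U_0g$ and $v=b_0u'+h$. Let
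\[
I_n=\int_0^TA^n_s\,ds+\int_0^TH^n_s\,dB_s ,
\]
where $A^n_s$ and $H^n_s$ are Borel functions of $(X_\us,X_s)$ that may depend on $n$. If $\E_0I_n=0$ and
\begin{equation}\label{eq:eps}
\varepsilon_n:=\sup_{s\ge0}\big(\norm{A^n_s-g(X_s)}_2+\norm{H^n_s-h(X_s)}_2\big)\to0,
\end{equation}
then $I_n/\sqrt T\cD\N_k\big(0,\mu_0(vv^\top)\big)$. Moreover,
\begin{equation}\label{eq:energy}
\mu_0\big(b_0^2\,u'(u')^\top\big)=\mu_0\big(gu^\top+ug^\top\big).
\end{equation}
\end{prop}

\section{Asymptotic theory}\label{sec:asymptotics}

\subsection{Simple predictor spaces}

Prediction by a constant, with $d=1$, leads to the estimating function $\sum_{i=1}^n[f(X_{t^n_i})-\mu_\theta(f)]$, of the type studied by \citet{K00}. This case is not needed for the main theorem, but it follows at once from Proposition~\ref{prop:CLT}.

\begin{cond}\label{cond:simple}
The function $f^*=f-\mu_0(f)$ belongs to $\HH$, the set $\Theta$ is an interval, and $m(\theta)=\mu_\theta(f)$ is $\C^1$ with nowhere vanishing derivative.
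\end{cond}

\begin{thm}\label{thm:simple}
Under Condition~\ref{cond:simple}, with probability tending to one the only zero of this estimating function is $\hat\theta_n=m^{-1}\big(n^{-1}\sum_{i=1}^nf(X_{t^n_i})\big)$, and
\[
\sqrt{n\Delta_n}\,(\hat\theta_n-\theta_0)\cD\N\big(0,\ 2\mu_0(f^*U_0f^*)/[\partial_\theta m(\theta_0)]^2\big).
\]
\end{thm}

This is Theorem 4.2 of \citet{JS} without the rate condition. In this case the improvement can also be deduced from Theorem 2.2 of \citet{AC}.

\subsection{1-lag predictor spaces}

Now let $d=2$, and let $G_n$ be given by \eqref{eq:G}. Define
\begin{align*}
K_n(\theta)&=\frac{r_\theta(\Delta_n)-1}{\Delta_n},&
\beta_n(\theta)&=K_n(\theta)\begin{pmatrix}\mu_\theta(f)\\-1\end{pmatrix},\\
K_f(\theta)&=\frac{\mu_\theta(f\LL_\theta f)}{\Var_\theta f(X_0)},&
\beta(\theta)&=K_f(\theta)\begin{pmatrix}\mu_\theta(f)\\-1\end{pmatrix}.
\end{align*}
Then \eqref{eq:G} reads, with no remainder term,
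\begin{equation}\label{eq:G2}
G_n(\theta)=\sum_{i=1}^nz(X_{t^n_{i-1}})\Big[f(X_{t^n_i})-f(X_{t^n_{i-1}})+\Delta_n\,z(X_{t^n_{i-1}})^\top\beta_n(\theta)\Big].
\end{equation}

\begin{cond}\label{cond:G}
The function $f$ belongs to $\C^2_p(S)$, and:
\begin{itemize}
\item $f_1^*=K_f(\theta_0)[\mu_0(f)-f]$ and $f_2^*=f\,[\LL_0f+f_1^*]$ belong to $\HH$;
\item $\theta\mapsto\mu_\theta(f)$ and $\theta\mapsto K_f(\theta)$ are $\C^1$;
\item on each compact $\M\subseteq\Theta$, the map $\beta_n$ is differentiable for large $n$, and $\sup_{\M}\norm{\partial_\theta\beta_n-\partial_\theta\beta}\to0$.
\end{itemize}
\end{cond}

\begin{lem}\label{lem:K}
Under Condition~\ref{cond:G}, $K_n\to K_f$ and $\beta_n\to\beta$ uniformly on compact subsets of $\Theta$.
\end{lem}

Put $Q=\mu_0(zz^\top)$, $W=Q\,\partial_\theta\beta(\theta_0)$ and
\[
\gamma(\theta_0;\theta)=Q\,[\beta(\theta)-\beta(\theta_0)]
=\begin{pmatrix}K_f(\theta)[\mu_\theta(f)-\mu_0(f)]\\[1mm]
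\mu_0(f\LL_0f)-K_f(\theta)[\mu_0(f^2)-\mu_0(f)\mu_\theta(f)]\end{pmatrix}.
\]
These are the matrix $W(\theta_0)$ and the function $\gamma$ of \citet{JS}.

\begin{thm}\label{thm:main}
Let Condition~\ref{cond:G} hold, let $W$ be invertible, and let $\gamma(\theta_0;\theta)\ne0$ for all $\theta\ne\theta_0$.
\begin{itemize}
\item There is a consistent $G_n$-estimator $\hat\theta_n$. For every compact $\M\subseteq\Theta$ containing $\theta_0$, the probability that $G_n$ has a zero in $\M$ other than $\hat\theta_n$ tends to zero.
\item With no condition on $\Delta_n$ beyond \eqref{eq:HF},
\begin{equation}\label{eq:AN}
\sqrt{n\Delta_n}\,(\hat\theta_n-\theta_0)\cD\N_2\big(0,\ W^{-1}\V\,(W^{-1})^\top\big),
\end{equation}
where, with $u_j=U_0f_j^*$, the symmetric matrix $\V$ has entries
\begin{align*}
\V_{11}&=\mu_0\big(b_0^2(u_1')^2\big)=2\mu_0(f_1^*u_1),\\
\V_{12}&=\mu_0\big(b_0^2u_1'[u_2'+ff']\big)=\mu_0(f_1^*u_2+f_2^*u_1)+\mu_0(b_0^2u_1'ff'),\\
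\V_{22}&=\mu_0\big(b_0^2[u_2'+ff']^2\big)=2\mu_0(f_2^*u_2)+\mu_0\big([b_0ff']^2\big)+2\mu_0(b_0^2u_2'ff').
\end{align*}
\end{itemize}
\end{thm}

\begin{rem}
Theorem~\ref{thm:main} contains Theorem 4.5 of \citet{JS}. Their Condition 4.3 requires $f\in\C^4_p(S)$, and it bounds the $\theta$-derivative of a remainder $R(\Delta_n;\theta)$ on compact sets. That remainder equals $[\beta(\theta)-\beta_n(\theta)]/\Delta_n$, so their bound gives the last item of Condition~\ref{cond:G} with rate $O(\Delta_n)$.

We have corrected one misprint. The arXiv version of their condition has $f[\LL_0f-f_1^*]$ in place of $f_2^*$. Since $\mu_0(ff_1^*)=-\mu_0(f\LL_0f)$, that function has mean $2\mu_0(f\LL_0f)=-\mu_0([b_0f']^2)<0$ and never lies in $\HH$. The decomposition of $G_n$ in their proof holds with the plus sign used here.
\end{rem}

\begin{example}
Take $dX_t=\kappa(\eta-X_t)\,dt+\xi\,dB_t$ with $\xi>0$ known, $\theta=(\eta,\kappa)\in\R\times(0,\infty)$ and $f(x)=x$. Then $K_n(\theta)=(e^{-\kappa\Delta_n}-1)/\Delta_n$, $\beta(\theta)=(-\kappa\eta,\kappa)^\top$, $f_1^*(x)=\kappa_0(x-\eta_0)$ and $f_2^*=0$. Hence $u_1(x)=x-\eta_0$, $u_2=0$ and $\V=\xi^2Q$. The covariance matrix in \eqref{eq:AN} is $\operatorname{diag}(\xi^2/\kappa_0^2,\,2\kappa_0)$, however slowly $\Delta_n$ tends to zero.
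\end{example}

\begin{thebibliography}{99}\small

\bibitem[A\"{\i}t-Sahalia and Mykland(2004)]{AM}
A\"{\i}t-Sahalia, Y. and Mykland, P.~A. (2004).
Estimators of diffusions with randomly spaced discrete observations: a general theory.
{\em Annals of Statistics}, {\bf 32}, 2186--2222.

\bibitem[Altmeyer and Chorowski(2018)]{AC}
Altmeyer, R. and Chorowski, J. (2018).
Estimation error for occupation time functionals of stationary Markov processes.
{\em Stochastic Processes and their Applications}, {\bf 128}, 1830--1848. Numbering as in arXiv:1610.05225.

\bibitem[Bhattacharya(1982)]{Bh}
Bhattacharya, R.~N. (1982).
On the functional central limit theorem and the law of the iterated logarithm for Markov processes.
{\em Z. Wahrscheinlichkeitstheorie verw. Gebiete}, {\bf 60}, 185--201.

\bibitem[Florens-Zmirou(1989)]{FZ}
Florens-Zmirou, D. (1989).
Approximate discrete-time schemes for statistics of diffusion processes.
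{\em Statistics}, {\bf 20}, 547--557.

\bibitem[Genon-Catalot et~al.(2000)]{GJL}
Genon-Catalot, V., Jeantheau, T., and Lar\'edo, C. (2000).
Stochastic volatility models as hidden Markov models and statistical applications.
{\em Bernoulli}, {\bf 6}, 1051--1079.

\bibitem[Gordin and Lif\v{s}ic(1978)]{GL}
Gordin, M.~I. and Lif\v{s}ic, B.~A. (1978).
The central limit theorem for stationary Markov processes.
{\em Soviet Mathematics Doklady}, {\bf 19}, 392--394.

\bibitem[Hansen and Scheinkman(1995)]{HS}
Hansen, L.~P. and Scheinkman, J.~A. (1995).
Back to the future: generating moment implications for continuous-time Markov processes.
{\em Econometrica}, {\bf 63}, 767--804.

\bibitem[H\"ausler and Luschgy(2015)]{HL}
H\"ausler, E. and Luschgy, H. (2015).
{\em Stable Convergence and Stable Limit Theorems}. Springer.

\bibitem[Jacod and S{\o}rensen(2018)]{JaS}
Jacod, J. and S{\o}rensen, M. (2018).
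A review of asymptotic theory of estimating functions.
{\em Statistical Inference for Stochastic Processes}, {\bf 21}, 415--434.

\bibitem[J{\o}rgensen and S{\o}rensen(2021)]{JS}
J{\o}rgensen, E.~S. and S{\o}rensen, M. (2021).
Prediction-based estimation for diffusion models with high-frequency data.
{\em Japanese Journal of Statistics and Data Science}, {\bf 4}, 483--511. Numbering as in arXiv:2007.12441.

\bibitem[Kessler(1997)]{K97}
Kessler, M. (1997).
Estimation of an ergodic diffusion from discrete observations.
{\em Scandinavian Journal of Statistics}, {\bf 24}, 211--229.

\bibitem[Kessler(2000)]{K00}
Kessler, M. (2000).
Simple and explicit estimating functions for a discretely observed diffusion process.
{\em Scandinavian Journal of Statistics}, {\bf 27}, 65--82.

\bibitem[S{\o}rensen(2000)]{S00}
S{\o}rensen, M. (2000).
Prediction-based estimating functions.
{\em Econometrics Journal}, {\bf 3}, 123--147.

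\bibitem[Yoshida(1992)]{Y}
Yoshida, N. (1992).
Estimation for diffusion processes from discrete observation.
{\em Journal of Multivariate Analysis}, {\bf 41}, 220--242.

\end{thebibliography}

\appendix
\section*{Appendix A: Proofs}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Let $t\ge s+1$, so that $\ut\ge t-1\ge s$. By the Markov property, $\E_0(D_t-\E_0D_t\mid\F_\ut)=\psi(X_\ut)$ for a function $\psi$ with $\mu_0(\psi)=0$ and $\norm{\psi}_2\le\varepsilon$. Since $D_s$ is $\F_s$-measurable,
\[
|\Cov_0(D_s,D_t)|=\big|\E_0\big[D_s\,P_{\ut-s}\psi(X_s)\big]\big|\le\varepsilon^2\rho(t-s-1).
\]
For $s\le t<s+1$ we use $|\Cov_0(D_s,D_t)|\le\varepsilon^2$. The variance equals $2\int_0^\tau\!\int_s^\tau\Cov_0(D_s,D_t)\,dt\,ds$, and the inner integral is at most $(1+\bar\rho)\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:CLT}]
The integral $\int_0^T[A^n_s-g(X_s)]\,ds$ has mean $\E_0I_n-T\mu_0(g)=0$. By Lemma~\ref{lem:var}, applied to each coordinate, its $L^2$-norm is therefore $O(\varepsilon_n\sqrt T)$. By the It\^o isometry the same bound holds for $\int_0^T[H^n_s-h(X_s)]\,dB_s$. Hence
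\begin{equation}\label{eq:unfreeze}
I_n=\int_0^Tg(X_s)\,ds+\int_0^Th(X_s)\,dB_s+o_{\PP_0}(\sqrt T).
\end{equation}

The definition of $u$ gives $P_tu=u-\int_0^tP_sg\,ds$ in $L^2(\mu_0)$, so $u(X_t)+\int_0^tg(X_s)\,ds$ is a continuous martingale. The finite variation part of its It\^o decomposition must vanish, which means that
\begin{equation}\label{eq:du}
du(X_t)=-g(X_t)\,dt+(b_0u')(X_t)\,dB_t .
\end{equation}
By stationarity $u(X_T)-u(X_0)=O_{\PP_0}(1)$, so \eqref{eq:unfreeze} becomes
\[
I_n=\int_0^Tv(X_s)\,dB_s+o_{\PP_0}(\sqrt T).
\]
For $c\in\R^k$, the martingale $M_t=\int_0^tc^\top v(X_s)\,dB_s$ satisfies $\langle M\rangle_t/t\to c^\top\mu_0(vv^\top)c$ by \eqref{eq:LLN}. Fact (a) and the Cram\'er--Wold device give the limit law.

Finally, by \eqref{eq:du} and the product rule, the stationary process $(uu^\top)(X_t)$ has drift $\big(b_0^2u'(u')^\top-gu^\top-ug^\top\big)(X_t)$. This drift must have mean zero, which is \eqref{eq:energy}.
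\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:simple}]
The average $\bar f_n=n^{-1}\sum_{i=1}^nf(X_{t^n_i})$ satisfies
\[
T\,[\bar f_n-m(\theta_0)]=\int_0^Tf^*(X_\us)\,ds+\Delta_n[f(X_T)-f(X_0)].
\]
By \eqref{eq:cont}, Proposition~\ref{prop:CLT} applies to the integral with $g=f^*$ and $h=0$. Thus $\sqrt T[\bar f_n-m(\theta_0)]$ tends in law to $\N(0,2\mu_0(f^*U_0f^*))$. The estimating equation is $m(\theta)=\bar f_n$, where $m$ is strictly monotone and has a $\C^1$ inverse near $m(\theta_0)$. The delta method completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:K}]
It\^o's formula under $\PP_\theta$ gives
\[
[r_\theta(t)-1]\Var_\theta f(X_0)=\E_\theta\big[f(X_0)\{f(X_t)-f(X_0)\}\big]=\int_0^t\E_\theta\big[f(X_0)\,\LL_\theta f(X_s)\big]\,ds .
\]
The integrand tends to $\mu_\theta(f\LL_\theta f)$ as $s\to0$, so $K_n\to K_f$ pointwise.

If $\Theta$ is open, the convergence of the derivatives makes this uniform on compact sets. The following argument covers every $\Theta$. Let $\tilde f$ be $f$ standardized under $\mu_\theta$. By fact (b),
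\[
r_\theta(2s)+r_\theta(2t)-2r_\theta(s+t)=\mu_\theta\big([P^\theta_s\tilde f-P^\theta_t\tilde f]^2\big)\ge0 .
\]
So the continuous function $r_\theta$ is convex, and $K_n$ decreases to $K_f$ once the $\Delta_n$ are arranged in decreasing order. On a compact set, $K_f$ and all but finitely many $K_n$ are continuous by Condition~\ref{cond:G}. Dini's theorem gives uniform convergence of $K_n$, and hence of $\beta_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The estimating function at $\theta_0$.} Put $f^*_{1,n}=z^\top\beta_n(\theta_0)=K_n(\theta_0)[\mu_0(f)-f]$. In the first coordinate of \eqref{eq:G2} the increments of $f(X)$ telescope, and in the second we write them by It\^o's formula. This gives the identity
\begin{multline*}
G_n(\theta_0)-\begin{pmatrix}f(X_T)-f(X_0)\\0\end{pmatrix}\\
=\int_0^T\begin{pmatrix}f^*_{1,n}(X_\us)\\ f(X_\us)\,[\LL_0f(X_s)+f^*_{1,n}(X_\us)]\end{pmatrix}ds
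+\int_0^T\begin{pmatrix}0\\ f(X_\us)\,(b_0f')(X_s)\end{pmatrix}dB_s .
\end{multline*}
The left side has mean zero by \eqref{eq:unbiased} and stationarity. Since $K_n(\theta_0)\to K_f(\theta_0)$, H\"older's inequality and \eqref{eq:cont} show that the integrands satisfy \eqref{eq:eps} with $g=(f_1^*,f_2^*)^\top$ and $h=(0,b_0ff')^\top$. As $f(X_T)-f(X_0)=O_{\PP_0}(1)$, Proposition~\ref{prop:CLT} yields
\begin{equation}\label{eq:Gclt}
G_n(\theta_0)/\sqrt T\cD\N_2(0,\V),\qquad \V=\mu_0(vv^\top),\quad v=b_0\,(u_1',\ u_2'+ff')^\top .
\end{equation}
The second expression for each entry of $\V$ follows from \eqref{eq:energy}.

\medskip
\emph{Reduction to a deterministic map.} Let $Q_n=n^{-1}\sum_{i=1}^n(zz^\top)(X_{t^n_{i-1}})$. By \eqref{eq:LLN}, $Q_n\to Q$ in probability, and $\det Q=\Var_0f(X_0)>0$. So $Q_n$ is invertible with probability tending to one, and we work on that event. By \eqref{eq:G2},
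\[
G_n(\theta)=G_n(\theta_0)+T\,Q_n[\beta_n(\theta)-\beta_n(\theta_0)].
\]
Therefore $G_n(\theta)=0$ if and only if $\phi_n(\theta)=y_n$, where
\[
\phi_n(\theta)=W^{-1}Q\,[\beta_n(\theta)-\beta_n(\theta_0)],\qquad
y_n=-W^{-1}QQ_n^{-1}G_n(\theta_0)/T .
\]
The map $\phi_n$ is deterministic. By \eqref{eq:Gclt}, $\sqrt T\,y_n$ has the limit law in \eqref{eq:AN}, and in particular $y_n\to0$ in probability.

\medskip
\emph{Existence, consistency and normality.} Put $\omega_n(\delta)=\sup_{|\theta-\theta_0|\le\delta}\norm{\partial_\theta\phi_n(\theta)-\mathrm{Id}}$. Condition~\ref{cond:G} and the definition of $W$ give
\begin{equation}\label{eq:omega}
\lim_{\delta\to0}\limsup_{n\to\infty}\omega_n(\delta)=0 .
\end{equation}
Fix $\delta>0$ such that the ball $\mathcal B=\{|\theta-\theta_0|\le\delta\}$ lies in the interior of $\Theta$ and $\omega_n(\delta)\le\frac12$ for large $n$. Then $\Psi_n(\theta)=\theta-\phi_n(\theta)+y_n$ is $\frac12$-Lipschitz on $\mathcal B$, and $\Psi_n(\theta_0)=\theta_0+y_n$.

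When $|y_n|\le\delta/2$, the map $\Psi_n$ sends $\mathcal B$ into itself. Its unique fixed point $\hat\theta_n$ is the only zero of $G_n$ in $\mathcal B$, and it is measurable as the limit of the iterates started at $\theta_0$. On the remaining event, whose probability tends to zero, let $\hat\theta_n$ be any fixed element of $\Theta$. The Lipschitz bound gives $|\hat\theta_n-\theta_0|\le2|y_n|$, which proves consistency. The mean value inequality and \eqref{eq:omega} then give
\[
|\hat\theta_n-\theta_0-y_n|=|\Psi_n(\hat\theta_n)-\Psi_n(\theta_0)|\le2|y_n|\,\omega_n(2|y_n|)=o_{\PP_0}(T^{-1/2}),
\]
which proves \eqref{eq:AN}.

\medskip
\emph{Uniqueness.} On the compact set $\M\setminus\operatorname{int}\mathcal B$, Lemma~\ref{lem:K} shows that $\phi_n$ converges uniformly to $W^{-1}\gamma(\theta_0;\cdot)$, which is continuous and has no zero there. Hence there is $c>0$ such that $|\phi_n|\ge c$ on this set for all large $n$. With probability tending to one $|y_n|<\min(c,\delta/2)$, and then every zero of $G_n$ in $\M$ lies in $\mathcal B$ and equals $\hat\theta_n$.
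\end{proof}

\end{document}
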